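\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}

\newcommand{\cqfd}{\mbox{}\hfill\rule{.8em}{1.8ex}}
\newcommand{\tdx}{\tilde x}
\newcommand{\tdc}{\tilde c}
\newcommand{\tdS}{\widetilde S}

\title{On the central interval for an $L_2$ combination of Hausdorff distances: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of $n$ intervals can be summarized by an interval which minimizes the sum of the squared Hausdorff distances to the observations. Chavent and Saracco (2008) showed that such an interval can be computed in $O(n^3)$ operations, by solving $(n+1)^2$ constrained quadratic problems. We give a short and elementary proof of their theorem: it is enough to take the best of at most $4n^2$ explicit candidates.
\end{abstract}

\section{Introduction}

The median, the mean and the midrange of a real sample are the values closest to the observations, in the sense of the $L_1$, $L_2$ and $L_\infty$ norms respectively. Chavent and Saracco (2008) apply the same principle to a sample of intervals $\tdx_i=[a_i,b_i]$, $i=1,\ldots,n$. Given a distance $d$ between intervals, they consider
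\begin{equation}
\tdS_p(\tdc)=\Big(\sum_{i=1}^n d(\tdx_i,\tdc)^p\Big)^{1/p},
\end{equation}
with a maximum when $p=\infty$. This criterion provides:
\begin{itemize}
\item[-] a central interval, that is, an interval $\tdc=[\alpha,\beta]$, $\alpha\le\beta$, at which $\tdS_p$ is smallest,
\item[-] a measure of dispersion, which is this smallest value.
\end{itemize}

Their main theorem states that, for $p=2$ and the Hausdorff distance, a central interval can be computed in $O(n^3)$ operations. Here an operation is an arithmetic operation or a comparison on real numbers.

The purpose of this note is to prove that theorem more simply. We take a central interval with the smallest possible midpoint, and we round its midpoint and its half-length down to observed values. The two rounding errors can then be recovered by one of four formulas, so it only remains to try these formulas at every pair of observed values.

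Section \ref{sec:dist} fixes the notation and section \ref{classic} reviews earlier work. The whole proof is in section \ref{main}. Hypercubes are treated in section \ref{gen}, and section \ref{conclu} compares the two proofs. The Appendix, on which nothing else depends, lowers the cost to $O(n\log n)$.

\section{The Hausdorff distance between intervals} \label{sec:dist}

Let $m_i=(a_i+b_i)/2$ and $l_i=(b_i-a_i)/2\ge0$ be the midpoint and the half-length of $\tdx_i$, and let $\mu$ and $\lambda$ be those of $\tdc=[\alpha,\beta]$. The Hausdorff distance is the least amount by which each of two intervals must be extended on both sides in order to cover the other. Since $\max(|x-y|,|x+y|)=|x|+|y|$, it has the two classical expressions
\begin{equation}
d(\tdx_i,\tdc)=\max(|a_i-\alpha|,|b_i-\beta|)=|m_i-\mu|+|l_i-\lambda|. \label{eq:h}
\end{equation}
From now on, $d$ is this distance.

\section{Earlier results on central intervals} \label{classic}

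The results of this section are given for comparison and credit. The proofs below do not rely on them.

\subsection{$L_1$ and $L_\infty$ combinations}

In these two cases, (\ref{eq:h}) splits the problem into two problems on real samples. For $p=1$ one takes the medians of the $m_i$ and of the $l_i$ (Chavent and Lechevallier, 2002). For $p=\infty$ one takes the midranges of the $a_i$ and of the $b_i$ (Chavent, 2004).

\subsection{$L_2$ combination}

For $p=2$ the two variables no longer separate. Chavent and Saracco (2008) observe that $\tdS_2^{\,2}$ is quadratic on each of the $(n+1)^2$ rectangles cut out by the lines $\mu=m_j$ and $\lambda=l_k$. They then minimize it over every rectangle. This is done in their appendix, for distinct midpoints and distinct half-lengths, by a case analysis of the Kuhn-Tucker conditions.

By (\ref{eq:h}), a central interval is also a Fr\'echet mean for the $L_1$ norm of the plane. Ferry et al.\ (2025) compute Fr\'echet means exactly for the tropical metric, from a decomposition of the criterion into quadratic pieces. Talbut et al.\ (2026) do so for polytope norms, by means of Wolfe's minimum-norm-point algorithm.

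Our proof borrows two ideas. The first is the piecewise quadratic form of the criterion, due to Chavent and Saracco. The second is that a least squares fit with nonnegative coefficients can be sought among the unrestricted fits on subsets of the regressors (Waterman, 1974). Here there are two regressors, both vectors of signs, and hence four candidates.

\section{Main result} \label{main}

By (\ref{eq:h}) we have $\tdS_2(\tdc)^2=nF(\mu,\lambda)$, where $F$ is defined on all of $\mathbb{R}^2$ by
\begin{equation}
F(\mu,\lambda)=\frac1n\sum_{i=1}^n d_i^2,\qquad d_i=|m_i-\mu|+|l_i-\lambda|. \label{eq:F}
\end{equation}
At a point $(\mu,\lambda)$, let $s_i=1$ if $m_i>\mu$ and $s_i=-1$ otherwise. Likewise, let $t_i=1$ if $l_i>\lambda$ and $t_i=-1$ otherwise. Form the three averages
\begin{equation}
u=\frac1n\sum_{i=1}^n s_id_i,\qquad v=\frac1n\sum_{i=1}^n t_id_i,\qquad r=\frac1n\sum_{i=1}^n s_it_i. \label{eq:uvr}
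\end{equation}
We call the points $(m_j,l_k)$, $1\le j,k\le n$, the {\it nodes}. The {\it candidates} of a node are the points $(m_j+x,l_k+y)$, where $(x,y)$ is one of
\begin{equation}
(0,0),\qquad (u,0),\qquad (0,v),\qquad \Big(\frac{u-rv}{1-r^2},\frac{v-ru}{1-r^2}\Big). \label{eq:cand}
\end{equation}
Here $u,v,r$ are computed at the node, and the last pair is omitted if $r^2=1$.

\begin{theorem} \label{th:main}
For an $L_2$ combination of Hausdorff distances and any sample of $n$ intervals, a candidate with the smallest value of $F$ gives the midpoint and the half-length of a central interval. In particular, a central interval can be computed in $O(n^3)$ operations.
\end{theorem}

\noindent {\it Proof: }
The function $F$ is continuous and tends to infinity at infinity, so its minimizers form a nonempty compact set. Each of them satisfies $\mu\ge\min_i m_i$ and $\lambda\ge\min_i l_i\ge0$, since otherwise a small increase of $\mu$ or of $\lambda$ would reduce every $d_i$. The minimizers of $F$ are therefore exactly the central intervals, and it suffices to show that one of them is a candidate.

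Take a minimizer $(\hat\mu,\hat\lambda)$ with $\hat\mu$ as small as possible. Write $\hat\mu=m_j+\hat x$ and $\hat\lambda=l_k+\hat y$, where $m_j$ is the largest midpoint not exceeding $\hat\mu$ and $l_k$ is the largest half-length not exceeding $\hat\lambda$. Compute $d_i,s_i,t_i,u,v,r$ at the node $(m_j,l_k)$. For $x,y\ge0$, as long as $(m_j,m_j+x]$ contains no midpoint and $(l_k,l_k+y]$ contains no half-length, we have
\begin{equation}
\begin{split}
F(m_j+x,l_k+y)&=\frac1n\sum_{i=1}^n(d_i-s_ix-t_iy)^2\\
&=F(m_j,l_k)-2ux-2vy+x^2+2rxy+y^2.
\end{split} \label{eq:quad}
\end{equation}
This covers all $x,y\ge0$ close enough to $\hat x,\hat y$. A positive coordinate of $(\hat x,\hat y)$ can thus be moved in both directions, so the corresponding partial derivative of (\ref{eq:quad}) is zero. In other words,
$$
\hat x\,(\hat x+r\hat y-u)=0\qquad\mbox{and}\qquad \hat y\,(r\hat x+\hat y-v)=0.
$$
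These equations show that $(\hat x,\hat y)$ is one of the pairs (\ref{eq:cand}), unless $\hat x>0$, $\hat y>0$ and $r=\pm1$. But in that case $t_i=rs_i$ for all $i$, so (\ref{eq:quad}) depends only on $x+ry$. Then $(\hat\mu-\varepsilon,\hat\lambda+r\varepsilon)$ is also a minimizer for small $\varepsilon>0$, contrary to the choice of $\hat\mu$.

Finally, there are at most $4n^2$ candidates. Each one is computed from (\ref{eq:uvr}) and (\ref{eq:cand}), and evaluated from (\ref{eq:F}), in $O(n)$ operations.
\cqfd

\section{The case of hypercubes} \label{gen}

Suppose now that each observation is a product $\tdx_i^1\times\cdots\times\tdx_i^N$ of $N$ intervals. Take as distance between two such products the $L_2$ combination of their coordinate-wise Hausdorff distances. For $p=2$, the squared criterion at $\tdc^1\times\cdots\times\tdc^N$ is
$$
\sum_{h=1}^N\ \sum_{i=1}^n d(\tdx_i^h,\tdc^h)^2 .
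$$
As Chavent and Saracco (2008) point out, the $N$ inner sums can be minimized separately. Theorem \ref{th:main} thus yields their coordinate-wise central hypercube in $O(Nn^3)$ operations.

\section{Concluding remarks} \label{conclu}

The original proof has to find the constrained minimum on every rectangle. For this it projects the unconstrained minimizer onto the rectangle, treats edges and corners separately, examines the signs of the gradient at a corner, and handles a degenerate quadratic by passing to a neighbouring rectangle. The formulas (\ref{eq:cand}) only have to be right at one node. At the other nodes they may produce any points of the plane, which does no harm because all candidates are compared through the true criterion $F$. This is why the resolution of the constrained problems can be dropped altogether. Neither convexity nor sorting is used, ties among the observations are allowed, and the condition $\alpha\le\beta$ is proved along the way.

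The choice of the smallest midpoint is there because central intervals need not be unique. For the sample $\{[0,0],[0,2]\}$, every $[\alpha,1]$ with $-1\le\alpha\le1$ is central.

Chavent and Saracco mention weighted measures as a possible extension. For positive weights $w_i$ with sum $1$, Theorem \ref{th:main} and its proof hold unchanged once $\frac1n\sum_i$ is replaced by $\sum_i w_i$ in (\ref{eq:F}), (\ref{eq:uvr}) and (\ref{eq:quad}).

\appendix
\section*{Appendix: Reduction of the number of operations}

This complement shows that only $O(n)$ nodes need to be tried. It combines (\ref{eq:cand}) with two standard devices: the staircase search of a monotone table, known as saddleback search, and the updating of coefficients from one cell to the next (see for instance Fekete et al., 2005). We do not claim that the resulting bound is optimal. The multidimensional search of Megiddo (1984) solves related problems in linear time.

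\begin{theorem}
Once the midpoints and the half-lengths have been sorted, a central interval for the $L_2$ combination of Hausdorff distances can be computed in $O(n)$ operations. The total cost is therefore $O(n\log n)$.
\end{theorem}

\noindent {\it Proof: }
Let $\mu_1<\cdots<\mu_J$ be the distinct midpoints and $\lambda_1<\cdots<\lambda_K$ the distinct half-lengths. Put $\mu_{J+1}=\mu_J+1$ and $\lambda_{K+1}=\lambda_K+1$, and write $(j,k)$ for the point $(\mu_j,\lambda_k)$. Let $(\hat\mu,\hat\lambda)$ be the minimizer chosen in the proof of Theorem \ref{th:main}, and let $(j^*,k^*)$ be its node. We have $\hat\mu\le\mu_J$ and $\hat\lambda\le\lambda_K$, since otherwise every $d_i$ could be reduced. Hence
$$
\mu_{j^*}\le\hat\mu<\mu_{j^*+1},\qquad \lambda_{k^*}\le\hat\lambda<\lambda_{k^*+1}.
$$

\begin{enumerate}
\item Consider $g=u-v=\frac1n\sum_i(s_i-t_i)d_i$ as a function of $(\mu,\lambda)$. The term $(s_i-t_i)d_i$ equals $2d_i$ if $\mu<m_i$ and $\lambda\ge l_i$, equals $-2d_i$ if $\mu\ge m_i$ and $\lambda<l_i$, and vanishes elsewhere. So $g$ is nonincreasing in $\mu$ and nondecreasing in $\lambda$.

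The function $\varphi(e)=F(\hat\mu-e,\hat\lambda+e)$ is continuous, and its derivative is $2g(\hat\mu-e,\hat\lambda+e)$ for all but finitely many $e$. By the choice of the minimizer, $\varphi(e)>\varphi(0)$ for $e>0$ and $\varphi(e)\ge\varphi(0)$ for $e<0$. Thus $g(\hat\mu-e,\hat\lambda+e)$ is positive for some $e>0$ arbitrarily close to $0$, and nonpositive for some $e<0$ arbitrarily close to $0$. By monotonicity,
\begin{equation}
\begin{array}{ll}
g(\mu,\lambda)>0 & \mbox{if }\mu<\hat\mu\mbox{ and }\lambda>\hat\lambda,\\
g(\mu,\lambda)\le0 & \mbox{if }\mu>\hat\mu\mbox{ and }\lambda<\hat\lambda.
\end{array} \label{eq:sign}
\end{equation}

\item Start a path at $(1,1)$. From $(j,k)$, go to $(j+1,k)$ if $g>0$ and to $(j,k+1)$ otherwise. Stop when the next step would give $j>J+1$ or $k>K+1$. The path has at most $2n+1$ points.

It leaves the set $\{j\le j^*,\ k\le k^*\}$ either at some $(j^*+1,k)$ with $k\le k^*$, or at some $(j,k^*+1)$ with $j\le j^*$. By (\ref{eq:sign}), it then runs straight to $(j^*+1,k^*)$ in the first case, and to $(j^*,k^*+1)$ in the second. It is therefore enough to try the nodes lying on the two translates of the path by $(-1,0)$ and by $(0,-1)$.

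\item From the identities
\begin{align*}
s_id_i&=(m_i-\mu)+s_it_i(l_i-\lambda),\\
t_id_i&=(l_i-\lambda)+s_it_i(m_i-\mu),\\
d_i^2&=(m_i-\mu)^2+(l_i-\lambda)^2+2s_it_i(m_i-\mu)(l_i-\lambda),
\end{align*}
we obtain $u,v,r$ and $F$ at a point in $O(1)$ operations, given the fixed sums of the $m_i$, $l_i$, $m_i^2$, $l_i^2$ and the four sums
$$
\sum_i s_it_i,\qquad \sum_i s_it_im_i,\qquad \sum_i s_it_il_i,\qquad \sum_i s_it_im_il_i .
$$
Along the path, or along either translate, each $s_i$ and each $t_i$ changes at most once, in the order given by the sorting. Maintaining the four sums thus costs $O(n)$ operations in all.

At a node $(j,k)$, keep only the candidates which lie in $[\mu_j,\mu_{j+1})\times[\lambda_k,\lambda_{k+1})$. For these, (\ref{eq:quad}) is valid and gives $F$ in $O(1)$ operations. The point $(\hat\mu,\hat\lambda)$ is among the candidates kept, so the best of them minimizes $F$. \cqfd
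\end{enumerate}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Chavent, M. (2004). An Hausdorff distance between hyper-rectangles for clustering interval data. In {\it Classification, Clustering, and Data Mining Applications}. Springer.

\item Chavent, M., Lechevallier, Y. (2002). Dynamical clustering of interval data: optimization of an adequacy criterion based on Hausdorff distance. In {\it Classification, Clustering, and Data Analysis}. Springer.

\item Chavent, M., Saracco, J. (2008). On central tendency and dispersion measures for intervals and hypercubes. {\it Communications in Statistics - Theory and Methods} 37. arXiv:0804.2247.

\item Fekete, S. P., Mitchell, J. S. B., Beurer, K. (2005). On the continuous Fermat-Weber problem. {\it Operations Research} 53, 61--76.

\item Ferry, K., Lin, B., Am\'endola, C., Monod, A., Yoshida, R. (2025). Tropical Fr\'echet means: a polyhedral approach to exact optimization. arXiv:2502.05322.

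\item Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. {\it Journal of the ACM} 31, 114--127.

\item Talbut, R., McCormack, A., Monod, A. (2026). On the uniqueness of Fr\'echet means for polytope norms. arXiv:2603.15785.

\item Waterman, M. S. (1974). A restricted least squares problem. {\it Technometrics} 16, 135--136.

\end{list}

\end{document}
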